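# SELLING A STOCK AT THE ULTIMATE MAXIMUM UNDER THE LEVERAGE EFFECT

Claude

*Autonomous unpublished manuscript*

Let the stock price $Z$ have running maximum $M$, drift $\mu_t$ and volatility $\sigma_t=\sigma(Y_t)$. Here $\sigma>0$ is strictly increasing, and $Y$ is a nondegenerate scalar diffusion with inaccessible boundaries whose noise has correlation $\rho$ with that of the stock. For locally Lipschitz coefficients we study the optimal prediction problem

$$\sup_{0\le\tau\le T}\mathsf E\Big(\frac{Z_\tau}{M_T}\Big).$$

We show that waiting until $T$ is optimal if $\rho\le0$ and $\mu_t\ge\sigma_t^2/2$, and that selling at once is optimal if $\rho\ge0$ and $\mu_t=\alpha\sigma_t^2$ with a constant $\alpha\le1/2$. At $\alpha=1/2$, where constant volatility produces a tie, waiting is strictly better than selling at once if $\rho<0$ and strictly worse if $\rho>0$. If $-1<\rho<0$ and $\alpha$ is slightly below $1/2$, neither strategy is optimal. The proofs rest on a pathwise identity that expresses the gain from waiting as a two-sided stochastic integral. It extends each of the two "bang–bang" inequalities of du Toit and Peskir from a fixed horizon to a class of stopping times that are monotone in the Brownian increments.

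**1. Introduction.** An investor must dispose of a stock by a deadline $T>0$, and her selling price will be compared with the highest price of the period. If the volatility is constant, there is a simple rule for getting the largest expected fraction of that price: keep the stock to the end if its logarithm drifts upward, and sell at once if it drifts downward. With no drift the two choices tie. In practice, however, volatility tends to rise when prices fall. This is the *leverage effect* [4]. We ask whether the rule survives it, and which side wins the tie.

To state the question, let $W$ and $W'$ be independent standard Brownian motions, fix $\rho\in[-1,1]$, and let

$$dZ_t=\mu_tZ_t\,dt+\sigma_tZ_t\,dW_t,\qquad \sigma_t=\sigma(Y_t),\tag{1.1}$$

$$dY_t=a(Y_t)\,dt+b(Y_t)\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dW'_t\big).\tag{1.2}$$

We take $b$ positive and $\sigma$ strictly increasing, so that the leverage effect corresponds to $\rho<0$. The remaining regularity assumptions are listed in Section 2. With $M_t=\max_{0\le s\le t}Z_s$, the two problems of [5] are

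$$V_1=\inf_{0\le\tau\le T}\mathsf E\Big(\frac{M_T}{Z_\tau}\Big),\tag{1.3}$$

$$V_2=\sup_{0\le\tau\le T}\mathsf E\Big(\frac{Z_\tau}{M_T}\Big),\tag{1.4}$$

where $\tau$ runs over stopping times. Our main concern is (1.4).

For constant coefficients, the "bang–bang" rule above is due to Shiryaev, Xu and Zhou [14] and du Toit and Peskir [5]. It was extended to the binomial model in [16], to decreasing convex rewards in [1], and to classes of skew-symmetric Lévy processes in [2]. These proofs rely on stationary independent increments, together with time reversal or explicit densities. Liu and Privault [10] study (1.3) under regime switching, and Mijatović, Pistorius and Mata [11] study both problems for spectrally negative Lévy processes up to an exponential time. There the regime and the horizon are independent of the noise driving the price. A price-dependent horizon appears in [6], with a convex loss that leads to a free boundary. We know of no earlier solution of (1.4) in which the volatility is correlated with the price.

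We find that each half of the rule survives one sign of the correlation (Theorem 2). If $\rho\le0$, waiting until $T$ is optimal for *every* adapted drift with $\mu_t\ge\sigma_t^2/2$. If $\rho\ge0$, selling at once is optimal when $\mu_t/\sigma_t^2$ is at most $1/2$ and is constant, or more generally a nondecreasing function of $Y_t$. When $\mu_t=\sigma_t^2/2$ the problem is therefore solved for all $\rho$, and we show that the tie occurs only at $\rho=0$. When $-1<\rho<0$ and $\mu_t/\sigma_t^2$ is a constant just below $1/2$, neither extreme strategy is optimal. We do not determine the optimal strategy in the cases not covered by the two halves.

The main tool is an identity that does not depend on the volatility model. Put $X=\log Z$, let $D_t=\log(M_t/Z_t)$ be the drawdown, and let $R_t=\max_{t\le s\le T}X_s-X_t$ be the rise still to come. Then

$$\frac{Z_T}{M_T}-\frac{Z_0}{M_T}=\lim\sum_i e^{-D_{t_i}}\,(X_{t_{i+1}}-X_{t_i})\,e^{-R_{t_{i+1}}}\tag{1.5}$$

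along partitions into equal amounts of variance (Lemma 3, for bounded $\mu_t/\sigma_t^2$). Each return is thus weighted by one factor from its past and one from its future. With constant coefficients the return is independent of both, so only its mean matters. Under the leverage effect a loss raises the volatility and hence the rise to come, so that losses carry smaller weights than gains.

In Section 2 we reduce the model to a Brownian motion observed up to a monotone stopping time. The identity is proved in Section 3. Sections 4 and 5 treat (1.4) and (1.3). They also determine, for each of the four predictive inequalities in Theorems 2 and 3 of [5], whether it extends to increasing horizons, to decreasing horizons, or to both.

**2. Formulation of the problem.** The following assumptions on (1.1)–(1.2) are in force throughout. The functions $a,b,\sigma$ are locally Lipschitz on an open interval, which $Y$ does not leave in finite time from any starting point. We have $b>0$ and $\sigma>0$, and $\sigma$ is strictly increasing. The values $Z_0>0$ and $Y_0$ are deterministic, and $\mu$ is progressively measurable with $\int_0^T|\mu_t|\,dt<\infty$. Stopping times refer to the augmented filtration $(\mathcal H_t)$ of $(W,W')$.

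These assumptions cover the Heston model [7] under the Feller condition, as well as lognormal volatility. They also cover positive nonexplosive prices with locally Lipschitz coefficients $\mu(Z_t)$ and $\sigma(Z_t)$. Take $Y=-\log Z$ and $\rho=-1$ if this local volatility is strictly decreasing, and $Y=\log Z$ and $\rho=1$ if it is strictly increasing.

1. We will measure time by accumulated variance, which leads to the following setting. Let $B$ be a standard Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and let $U$ be an $\mathcal F_0$-measurable random element. A *horizon* is a finite stopping time $\zeta$ of the augmented filtration $(\mathcal G_t)$ generated by $U$ and $B$. Other stopping times refer to $(\mathcal F_t)$. Given a progressively measurable, locally integrable drift $\lambda$, set

$$X_t=B_t+\int_0^t\lambda_u\,du,\qquad S_t=\max_{0\le u\le t}X_u.\tag{2.1}$$

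A *functional* is a random variable of the form $F=\Gamma(U,B)$. A *shift on* $[s,t]$ is a function $h(u)=c\,(u\wedge t-s)^+$ with $c>0$, and we write $F^{\pm h}=\Gamma(U,B\pm h)$. By the Cameron–Martin theorem, $F^{\pm h}$ is well defined up to null sets and

$$\mathsf E\big(\Phi(G,F^{\pm h})\mid\mathcal F_s\big)=\mathsf E\big(\Phi(G,F)\,e^{\pm c(B_t-B_s)-c^2(t-s)/2}\mid\mathcal F_s\big)\tag{2.2}$$

whenever $G$ is $\mathcal F_s$-measurable and $\Phi$ is bounded or nonnegative.

We call $F$ *increasing in* $B$ if $F^h\ge F$ a.s. for every shift $h$, and *decreasing in* $B$ if $F^h\le F$ a.s. for every shift $h$. The ordering of paths by their increments is the one used for the FKG inequality in [3]. The drift $\lambda$ is called increasing in $B$ if $\lambda_u=\Gamma(u,U,B)$ and, for every shift $h$, we have $\lambda^h\ge\lambda$ on $[0,\zeta]$ a.s. Deterministic drifts have this property.

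For example, the first passage time of $B$ above a curve is decreasing in $B$. The first passage time below a curve is increasing in $B$, and so is the first time the drawdown reaches a given size. Functions of $U$ are both increasing and decreasing.

2. The next lemma connects this setting with the model. Comparing volatility models after a time change is an idea we take from Hobson [8]. Extend $\mu_t$ and $\sigma_t$ beyond $T$ by their values at $T$, and put $A_t=\int_0^t\sigma_s^2\,ds$.

LEMMA 1. *One can choose $(\mathcal F_t)$, $B$ and $U$ so that $\zeta=A_T$ is a horizon, $A_\tau$ is a stopping time for every stopping time $\tau\le T$ of $(\mathcal H_t)$, and*

$$Z_t=Z_0\exp(X_{A_t}),\qquad \lambda_{A_t}=\frac{\mu_t}{\sigma_t^2}-\frac12\qquad(0\le t\le T).\tag{2.3}$$

*The horizon is decreasing in $B$ if $\rho\le0$ and increasing in $B$ if $\rho\ge0$. It is not a function of $U$ if $\rho\ne0$. If $\rho\ge0$ and $\mu_t=\alpha(Y_t)\sigma_t^2$ with $\alpha$ nondecreasing, then $\lambda$ is increasing in $B$.*

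PROOF. Let $C$ be the inverse of $A$, and set $B_u=\int_0^{C_u}\sigma_t\,dW_t$ and $B'_u=\int_0^{C_u}\sigma_t\,dW'_t$. By Lévy's characterization, $(B,B')$ is a planar Brownian motion for $(\mathcal H_{C_u})$. Take $U=B'$, and let $(\mathcal F_u)$ be the usual augmentation of $\mathcal H_{C_u}\vee\sigma(U)$. Then $B$ remains a Brownian motion, each $A_\tau$ is a stopping time, and Itô's formula gives (2.3) with $\lambda_u=\mu_{C_u}/\sigma_{C_u}^2-1/2$.

Let $\tilde Y$ be the maximal strong solution of

$$d\tilde Y_u=\frac{a}{\sigma^2}(\tilde Y_u)\,du+\frac b\sigma(\tilde Y_u)\big(\rho\,dB_u+\sqrt{1-\rho^2}\,dB'_u\big),\qquad\tilde Y_0=Y_0.\tag{2.4}$$

Pathwise uniqueness gives $\tilde Y_u=Y_{C_u}$ for $u\le\zeta$. Hence $\zeta$ precedes the lifetime of $\tilde Y$ and is determined by

$$\int_0^\zeta\sigma^{-2}(\tilde Y_u)\,du=T.\tag{2.5}$$

In particular $\zeta$ is a horizon. Since shifts preserve null sets, $\zeta^h$ and $\tilde Y^h$ are related in the same way. Moreover, $\tilde Y^h$ solves (2.4) with the additional drift $\rho\,h'(u)(b/\sigma)(\tilde Y^h_u)$.

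Two scalar equations with the same noise and Lipschitz diffusion coefficient, ordered Lipschitz drifts and ordered initial values have ordered solutions ([9], Proposition 5.2.18). Apply this, after localization, on each interval where $h'$ is constant. For $\rho\le0$ it gives $\tilde Y^h\le\tilde Y$ on $[0,\zeta\wedge\zeta^h]$, and (2.5) then forces $\zeta^h\le\zeta$. For $\rho\ge0$ both inequalities are reversed. This also proves the last claim, since in that case $\lambda_u=\alpha(\tilde Y_{u\wedge\zeta})-1/2$.

Finally, suppose that $\zeta$ is a function of $U$, and take $h(u)=u\wedge1$. Then $\zeta^h=\zeta$. As the solutions are ordered and $\sigma$ is strictly increasing, (2.5) gives $\tilde Y^h=\tilde Y$ on $[0,\zeta]$. Subtracting their equations yields $\rho\int_0^{\zeta\wedge1}(b/\sigma)(\tilde Y_u)\,du=0$, so that $\rho=0$. □

3. Monotonicity will enter through the rise still to come,

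$$R_t=\max_{t\le u\le t\vee\zeta}(X_u-X_t),\tag{2.6}$$

which is continuous in $t$ and vanishes for $t\ge\zeta$.

LEMMA 2. *Let $s<t$, let $G\ge0$ be $\mathcal F_s$-measurable, and let $\varphi$ be bounded and nonincreasing. If $\zeta$ is decreasing in $B$ and $\lambda\equiv0$, then*

$$\mathsf E\big(\varphi(G+R_t)(B_t-B_s)\mid\mathcal F_s\big)\ge0.\tag{2.7}$$

*If $\zeta$ and $\lambda$ are increasing in $B$, the reverse inequality holds.*

PROOF. A shift $h$ on $[s,t]$ leaves the increments of $B$ after $t$ unchanged. In the first case it can only shorten the interval in (2.6), so $R_t^h\le R_t$. By (2.2), for $H\in\mathcal F_s$ and $c>0$,

$$\mathsf E\Big(I(H)\,\varphi(G+R_t)\big(e^{c(B_t-B_s)-c^2(t-s)/2}-1\big)\Big)\ge0.$$

Divide by $c$ and let $c\downarrow0$. In the second case $R_t^h\ge R_t$, and the same argument applies. □

**3. A pathwise identity.** No monotonicity is needed in this section. Fix an initial drawdown $x\ge0$ and set $D_t=x\vee S_t-X_t$. The regret from selling at time $t\le\zeta$ is then

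$$x\vee S_\zeta-X_t=D_t\vee R_t.\tag{3.1}$$

For a function $f$ on $[0,\infty)$ define

$$k(d,r)=\tfrac12\big(f(d+r)+f(|d-r|)\big),\qquad K_t=k(D_t,R_t).\tag{3.2}$$

The two arguments of $f$ have mean $d\vee r$. Hence, for convex $f$,

$$K_t\ge f(D_t\vee R_t),\qquad K_\zeta=f(D_\zeta),\qquad K_0=f(S_\zeta)\ \text{ if }x=0.\tag{3.3}$$

Thus $K$ dominates the reward and, when $x=0$, agrees with it at both ends. For $f(z)=e^{-z}$ we have $k(d,r)=e^{-(d\vee r)}\cosh(d\wedge r)$, and the domination is the inequality $\cosh\ge1$, which also appears in the proof of [5].

Write $C_b^3$ for the bounded functions on $[0,\infty)$ with three bounded continuous derivatives.

LEMMA 3. *Let $f\in C_b^3$, let $\tau_1\le\tau_2\le\zeta$ be stopping times, and suppose that $|\lambda_t|\le m$ for $t>\tau_1$, where $m$ is a constant. Fix $N>0$ and put $t_i=iN/n$. Then, with convergence in $L^1$,*

$$K_{\tau_2\wedge N}-K_{\tau_1\wedge N}=-\lim_{n\to\infty}\sum_{i=0}^{n-1}I(\tau_1\le t_i<\tau_2)\,f'(D_{t_i}+R_{t_{i+1}})\,(X_{t_{i+1}}-X_{t_i}).\tag{3.4}$$

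Sums in which the past is evaluated at the left endpoint and the future at the right endpoint define the two-sided integral of Pardoux and Protter [13]. Here $R_t$ also depends on the past through $\zeta$, and we argue directly.

PROOF. Let $c$ bound $|f'|$, $|f''|$ and $|f'''|$.

1. *One interval.* Let $s<t\le\zeta$, and let $w$ be an upper bound for the oscillation of $X$ on $[s,t]$. Write $d=D_s$, $r=R_t$ and $\xi=X_t-X_s$. We claim that

$$\big|K_t-K_s+f'(d+r)\,\xi\big|\le cw^3+6cw^2\,I(d\wedge r\le w).\tag{3.5}$$

By the definitions of $D$ and $R$,

$$D_t=d-\xi+p,\qquad R_s=r+\xi+q,\tag{3.6}$$

where $0\le p\le(w-d)^+$ and $0\le q\le(w-r)^+$. If $d\wedge r>w$, then $p=q=0$ and $D_t-R_t=D_s-R_s$. The second terms in (3.2) cancel, leaving

$$K_t-K_s=\tfrac12\big(f(d+r-\xi)-f(d+r+\xi)\big),$$

and (3.5) follows from Taylor's formula.

For the remaining case put $g(z)=f(|z|)-f'(0)|z|$. This is an even $C^2$ function on $\mathbb R$ with $|g''|\le c$, and

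$$k(d,r)=f'(0)\,(d\vee r)+\ell(d,r),\qquad\ell(d,r)=\tfrac12\big(g(d+r)+g(d-r)\big).$$

By (3.1), the first term contributes exactly $-f'(0)\xi$ to $K_t-K_s$. By (3.6), the second contributes

$$\ell(d-\xi+p,r)-\ell(d,r+\xi+q)=-(\ell_d+\ell_r)\,\xi+p\,\ell_d-q\,\ell_r+\theta,$$

where the partial derivatives are evaluated at $(d,r)$ and $|\theta|\le4cw^2$. Now $\ell_d+\ell_r=f'(d+r)-f'(0)$. Since $g'$ is odd and $c$-Lipschitz, we also have $|\ell_d|\le cd$ and $|\ell_r|\le cr$. Each of $|p\,\ell_d|$ and $|q\,\ell_r|$ is therefore at most $cw^2$, which proves (3.5).

2. *Summation.* Let $w_i$ be $mN/n$ plus the oscillation of $B$ on $[t_i,t_{i+1}]$. Sum (3.5) over the grid intervals contained in $[\tau_1,\tau_2]$. They cover $[\tau_1\wedge N,\tau_2\wedge N]$ except for at most two end pieces, on each of which $K$ changes by at most $4c\max_iw_i$. They account for all but at most one term of the sum in (3.4). The total error is thus at most

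$$9c\max_iw_i+c\sum_iw_i^3+6c\sum_iw_i^2\,I(E_i),\tag{3.7}$$

where $E_i=\{\tau_1\le t_i,\ t_{i+1}\le\tau_2,\ D_{t_i}\wedge R_{t_{i+1}}\le w_i\}$.

Since $\mathsf Ew_i^j=O(n^{-j/2})$ for each $j$, and $\max_iw_i\le(\sum_iw_i^3)^{1/3}$, the first two terms tend to zero in $L^1$. By the Cauchy–Schwarz inequality, the mean of the third is at most a constant times

$$\int_0^N\mathsf P(E_{\lfloor nt/N\rfloor})^{1/2}\,dt.\tag{3.8}$$

Fix $t$ with $t/N$ irrational. The event in (3.8) is then contained in $\{\tau_1<t<\tau_2\}$. On this set $D_t>0$ and $R_t>0$ a.s., because $\limsup_{u\downarrow0}(B_{t\pm u}-B_t)/u=\infty$ a.s. for both signs. By continuity of $D$ and $R$, the indicator of the event tends to zero a.s. Dominated convergence shows that (3.8) tends to zero. □

**4. The supremum problem.** We first prove the predictive inequalities at a monotone horizon, and then return to the stock. For constant $\zeta$ and $\lambda$, the inequalities (4.1) and (4.2) below are Theorem 2 of [5] when $f$ is exponential, and are part of Theorem 1.3 of [1] for general $f$.

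THEOREM 1. *Let $\zeta$ be a horizon, and let $f$ be continuous, convex and nonincreasing on $[0,\infty)$.*

(i) *If $\zeta$ is decreasing in $B$ and $\lambda\ge0$, then for all stopping times $\tau\le\zeta$,*

$$\mathsf Ef(S_\zeta-X_\tau)\le\mathsf Ef(S_\zeta-X_\zeta).\tag{4.1}$$

*For $f(z)=e^{-z}$, equality requires $\int_\tau^\zeta\lambda_t\,dt=0$ a.s.*

(ii) *If $\zeta$ and $\lambda$ are increasing in $B$ and $\lambda\le0$, then for all stopping times $\tau\le\zeta$,*

$$\mathsf Ef(S_\zeta-X_\tau)\le\mathsf Ef(S_\zeta).\tag{4.2}$$

*For $f(z)=e^{-z}$, equality requires $\int_0^\tau\lambda_t\,dt=0$ a.s.*

(iii) *If $\lambda\equiv0$ and $\zeta$ is increasing or decreasing in $B$, then*

$$\mathsf E\,e^{B_\zeta-S_\zeta}=\mathsf E\,e^{-S_\zeta}\tag{4.3}$$

*holds if and only if $\zeta$ is a.s. a function of $U$.*

No integrability is required of $\zeta$, and the expectations in (4.1) and (4.2) may equal $-\infty$.

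PROOF. 1. *Smoothing.* The bounded convex functions $f(\cdot\wedge r)$ decrease to $f$ as $r\to\infty$. Each is a uniform limit of convex nonincreasing functions in $C_b^3$, obtained by one-sided mollification. We may therefore assume that $f\in C_b^3$. Then $\varphi=-f'$ is bounded, nonnegative and nonincreasing. In Steps 2 and 3 we take $x=0$.

2. *Waiting.* Fix $\tau$, and let $\hat X$ be the process (2.1) with drift $\lambda_tI(t\le\tau)$. Mark the associated processes with a hat, and apply Lemma 3 to $\hat X$ with $\tau_1=\tau$ and $\tau_2=\zeta$. On $\{\tau\le t_i\}$, the increments of $\hat X$ after $t_i$ are those of $B$. Lemma 2 with $G=\hat D_{t_i}$ therefore shows that each term on the right of (3.4), including the minus sign, has nonnegative mean. Letting $n\to\infty$ and then $N\to\infty$, and using (3.3), we obtain

$$\mathsf Ef(\hat S_\zeta-\hat X_\tau)\le\mathsf E\hat K_\tau\le\mathsf E\hat K_\zeta=\mathsf Ef(\hat S_\zeta-\hat X_\zeta).\tag{4.4}$$

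Put $\Lambda=\int_\tau^\zeta\lambda_t\,dt$ and $\eta=S_\zeta-\hat S_\zeta$. Then $0\le\eta\le\Lambda$, and

$$S_\zeta-X_\tau=(\hat S_\zeta-\hat X_\tau)+\eta,\qquad S_\zeta-X_\zeta=(\hat S_\zeta-\hat X_\zeta)-(\Lambda-\eta).$$

Since $f$ is nonincreasing, (4.4) implies (4.1). For $f(z)=e^{-z}$, equality forces $\eta=\Lambda-\eta=0$ a.s.

3. *Selling at once.* Suppose first that $\lambda$ is bounded. Apply Lemma 3 with $\tau_1=0$ and $\tau_2=\tau$, and split each increment of $X$ into its Brownian and drift parts. The Brownian terms have nonpositive mean by Lemma 2. The sum of the drift terms converges boundedly to $\int_0^{\tau\wedge N}\varphi(D_t+R_t)\lambda_t\,dt$. Letting $N\to\infty$ and using (3.3), we find

$$\mathsf Ef(S_\zeta-X_\tau)+\mathsf E\int_0^\tau\varphi(D_t+R_t)\,|\lambda_t|\,dt\le\mathsf Ef(S_\zeta).\tag{4.5}$$

For general $\lambda$, the drifts $\lambda\vee(-m)$ are bounded and increasing in $B$, and the corresponding processes converge to $X$ uniformly on $[0,\zeta]$. Bounded convergence and Fatou's lemma extend (4.5) to $\lambda$. This proves both claims of (ii).

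4. *A tie forces symmetry.* Let $\lambda\equiv0$. If $\zeta$ is a function of $U$, then (i) and (ii) both apply and give (4.3). Conversely, assume (4.3), with $\zeta$ decreasing in $B$. The increasing case differs only in signs.

For $x\ge0$, a stopping time $\tau\le\zeta$ and arbitrary $f\in C_b^3$, set $\Delta(f,x,\tau)=\mathsf E(K_\zeta-K_\tau)$. This is linear in $f$, and it is nonnegative for convex $f$ by Lemmas 2 and 3. For $f_0(z)=e^{-z}$, Lemma 3 gives

$$\Delta(f_0,x,\tau)=\lim_{N\to\infty}\lim_{n\to\infty}\sum_i\mathsf E\big(I(\tau\le t_i<\zeta)\,e^{-D_{t_i}}\,\pi_i\big),$$

where $\pi_i=\mathsf E(e^{-R_{t_{i+1}}}(B_{t_{i+1}}-B_{t_i})\mid\mathcal F_{t_i})$ is nonnegative and does not depend on $x$ or $\tau$. Since $D$ is nondecreasing in $x$,

$$0\le\Delta(f_0,x,\tau)\le\Delta(f_0,0,0)=0,$$

the last equality being (4.3). If $f$ is smooth with compact support, then $Cf_0\pm f$ are both convex for large $C$. Hence $\Delta(f,x,\tau)=0$ for every such $f$.

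Take $f(z)=\psi(x-z)$ with $\psi\in C_c^\infty(\mathbb R)$. On $\{S_\zeta\le x\}$ we have $D_t=x-B_t\ge R_t$ for all $t\le\zeta$. Letting $x\to\infty$ therefore gives

$$\mathsf E\psi(B_\zeta)=\tfrac12\,\mathsf E\big(\psi(B_\tau+R_\tau)+\psi(B_\tau-R_\tau)\big).\tag{4.6}$$

Given $H\in\mathcal G_t$, choose $\tau=t\wedge\zeta$ on $H$ and $\tau=\zeta$ off $H$. The contributions of the complement of $H$ cancel in (4.6). It follows that the conditional law of $B_\zeta$ given $\mathcal G_t$ is symmetric about $B_{t\wedge\zeta}$.

5. *Symmetry forces independence.* This step is a version of the symmetry characterizations of Ocone [12] and Tehranchi [15]. By martingale representation, $Q_t=\mathsf E(e^{iB_\zeta}\mid\mathcal G_t)$ has a continuous version. The semimartingale $\Psi_t=e^{-iB_{t\wedge\zeta}}Q_t$ is real by Step 4. Write $d\Psi_t=\gamma_t\,dB_t+dF_t$, where $\gamma$ and $F$ are real and $F$ has finite variation. On $[0,\zeta]$, the finite variation part of $dQ_t=d(e^{iB_t}\Psi_t)$ is

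$$e^{iB_t}\big(dF_t-\tfrac12\Psi_t\,dt+i\gamma_t\,dt\big),$$

and it must vanish. Hence $\gamma=0$ a.e. and $d\Psi_t=\frac12\Psi_t\,dt$ on $[0,\zeta]$. As $\Psi_\zeta=1$, we conclude that $e^{-\zeta/2}=\Psi_0$, which is a function of $U$. □

We can now state the main result for the stock.

THEOREM 2. *Consider the problem* (1.4) *in the model* (1.1)–(1.2), *under the assumptions of Section 2.*

(i) *If $\rho\le0$ and $\mu_t\ge\sigma_t^2/2$ for all $t$, then $\tau\equiv T$ is optimal. It is a.s. the only optimal time if $\mu_t>\sigma_t^2/2$ for all $t$.*

(ii) *If $\rho\ge0$ and $\mu_t=\alpha(Y_t)\sigma_t^2$ for a nondecreasing function $\alpha\le1/2$, then $\tau\equiv0$ is optimal. It is a.s. the only optimal time if $\alpha<1/2$ everywhere.*

(iii) *If $\mu_t=\sigma_t^2/2$, then $\mathsf E(Z_T/M_T)-\mathsf E(Z_0/M_T)$ is strictly positive for $\rho<0$, zero for $\rho=0$, and strictly negative for $\rho>0$.*

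(iv) *Let $-1<\rho<0$ and $\mu_t=\alpha\sigma_t^2$ with $\alpha$ constant. Then $\tau\equiv T$ is optimal if and only if $\alpha\ge1/2$. There is an $\alpha_0<1/2$, depending on the model and on $T$, such that neither $\tau\equiv0$ nor $\tau\equiv T$ is optimal for $\alpha\in(\alpha_0,1/2)$.*

PROOF. Parts (i)–(iii) follow from Lemma 1 and Theorem 1 with $f(z)=e^{-z}$. It remains to prove (iv), so let $\alpha<1/2$.

1. *Short horizons.* Put $\delta(t,y)=\mathsf E_y((Z_t-Z_0)/M_t)$, where $Y_0=y$ under $\mathsf P_y$. We claim that

$$\delta(t,y)=(\alpha-\tfrac12)\,\sigma^2(y)\,t+O(t^{3/2})\tag{4.7}$$

as $t\downarrow0$, uniformly for $y$ in any compact subinterval $J$ of the state space.

By the Burkholder–Davis–Gundy inequality, $Y$ leaves a fixed compact neighborhood of $J$ before time $t$ with probability $O(t^2)$. Since $|Z_t-Z_0|\le M_t$, we may modify the coefficients outside this neighborhood and assume that they are bounded and Lipschitz on $\mathbb R$. Let $L_t=\log(Z_t/Z_0)$ and $L_t^*=\max_{s\le t}L_s$. Then $\mathsf E_yL_t$ has the expansion on the right of (4.7), and $\max_{s\le t}|L_s-\sigma(y)W_s|$ is $O(t)$ in every $L^p$ norm. Taylor's formula gives

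$$\delta(t,y)=\mathsf E_yL_t+\tfrac12\,\mathsf E_y\big((L_t^*-L_t)^2-(L_t^*)^2\big)+O(t^{3/2}).$$

Replacing $L$ by $\sigma(y)W$ changes the middle term by $O(t^{3/2})$. That term then vanishes, because the maximum and the drawdown of $W$ at time $t$ have the same law. This proves (4.7).

2. *Waiting is not optimal.* Choose $J$ so that $Y$ stays in $J$ throughout $[0,T]$ with positive probability. By (4.7) there is an $\varepsilon\in(0,T)$ with $\delta<0$ on $(0,\varepsilon]\times J$. Let

$$\tau=\inf\{t\ge T-\varepsilon: Z_t=M_t,\ Y_t\in J\}\wedge T.$$

Conditionally on the Brownian motion driving $Y$, the process $\log Z$ has independent Gaussian increments, which are nondegenerate because $|\rho|<1$. It therefore reaches a new maximum during $(T-\varepsilon,T)$ with positive conditional probability. Thus $\mathsf P(\tau<T)>0$, and the strong Markov property yields

$$\mathsf E\Big(\frac{Z_T}{M_T}\Big)-\mathsf E\Big(\frac{Z_\tau}{M_T}\Big)=\mathsf E\big(\delta(T-\tau,Y_\tau)\,I(\tau<T)\big)<0.$$

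Together with (i), this proves the first claim of (iv).

3. *Selling at once is not optimal near $1/2$.* The difference $\mathsf E(Z_T/M_T)-\mathsf E(Z_0/M_T)$ is continuous in $\alpha$ by bounded convergence. It is strictly positive at $\alpha=1/2$ by (iii), and hence on some interval $(\alpha_0,1/2)$. □

REMARK 1 (*Other volatility models*). The form (1.2) enters parts (i)–(iii) only through Lemma 1, and Theorem 1 applies to other models as well.

(a) Suppose that $\mu$, $\sigma$ and $1/\sigma$ are bounded and that the process $(\mu,\sigma)$ is independent of $W$, as in the regime-switching model of [10]. Take $U$ to be its whole path. Then $\zeta$ and $\lambda$ are functions of $U$. Waiting is optimal in (1.4) if $\mu_t\ge\sigma_t^2/2$ for all $t$, and selling at once is optimal if $\mu_t\le\sigma_t^2/2$ for all $t$.

(b) Suppose that $\mu_t=\alpha\sigma_t^2$ with $\alpha$ constant and $\sigma_t=\Sigma(t,Z_t,M_t/Z_t)$, where $\Sigma$ is continuous, uniformly Lipschitz in $t$, and bounded between positive constants. The inverse clock solves the ordinary differential equation

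$$C'_u=\Sigma^{-2}\big(C_u,\,Z_0e^{X_u},\,e^{S_u-X_u}\big),$$

and $\zeta$ is the time at which $C$ reaches $T$. A shift raises $X$ and lowers $S-X$. If $\Sigma$ is nonincreasing in the price and nondecreasing in the drawdown, it follows that $C^h\ge C$, so $\zeta$ is decreasing in $B$. Waiting is then optimal for $\alpha\ge1/2$. Under the opposite monotonicities, selling at once is optimal for $\alpha\le1/2$.

REMARK 2 (*Lévy's identity at a stopping time*). Let $\lambda\equiv0$ and $\mathsf E\sqrt\zeta<\infty$, so that $S_\zeta$ and $S_\zeta-B_\zeta$ have the same finite mean. If $\zeta$ is decreasing in $B$, then (4.1) with $\tau=0$ and $f(z)=(r-z)^+$ shows that

$$S_\zeta\ \le\ S_\zeta-B_\zeta\quad\text{in the convex order.}$$

If $\zeta$ is increasing in $B$, the order is reversed. By Theorem 1(iii), the only monotone stopping times of $B$ at which the two laws agree are the constants.

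**5. The infimum problem.** With constant coefficients, it is optimal in (1.3) to wait if $\mu\ge\sigma^2$ and to sell at once if $\mu\le0$ ([5], Theorem 3; see [10] for regime switching). The first statement extends to every horizon by an elementary argument. The second extends to horizons that are *decreasing* in $B$. This is the opposite of the condition for selling at once in the supremum problem.

THEOREM 3. *Let $\zeta$ be a horizon and $\tau\le\zeta$ a stopping time. If $\lambda\ge1/2$, then*

$$\mathsf E\,e^{S_\zeta-X_\tau}\ge\mathsf E\,e^{S_\zeta-X_\zeta}.\tag{5.1}$$

*If $\lambda\le-1/2$ is constant and $\zeta$ is decreasing in $B$, then*

$$\mathsf E\,e^{S_\zeta-X_\tau}\ge\mathsf E\,e^{S_\zeta}.\tag{5.2}$$

*Consequently, under the assumptions of Section 2, $\tau\equiv T$ is optimal in* (1.3) *for every $\rho$ if $\mu_t\ge\sigma_t^2$ for all $t$. The time $\tau\equiv0$ is optimal if $\rho\le0$ and $\mu_t=\alpha\sigma_t^2$ with a constant $\alpha\le0$.*

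PROOF. We may assume that $e^{S_\zeta-X_\tau}$ is integrable.

1. *Waiting.* The process $Q_t=e^{S_t}(e^{-X_t}-e^{-X_{t\wedge\tau}})$ vanishes up to time $\tau$, and afterwards

$$dQ_t=e^{S_t-X_t}\big((\tfrac12-\lambda_t)\,dt-dB_t\big)+\big(1-e^{S_t-X_\tau}\big)\,dS_t.$$

It is therefore a local supermartingale. Since $Q_{t\wedge\zeta}\ge-e^{S_\zeta-X_\tau}$, Fatou's lemma gives $\mathsf EQ_\zeta\le0$, which is (5.1).

2. *Selling at once.* Fix $N$ and put $F=e^{S_{\zeta\wedge N}}$. Let $h$ be the shift on $[s,t]$ with $c=1$. As shifts preserve null sets, $\zeta^{-h}\ge\zeta$ a.s., and hence $F^{-h}\ge e^{-(t-s)}F$. By (2.2),

$$\mathsf E(Fe^{-X_t}\mid\mathcal F_s)=e^{-X_s}e^{(1/2-\lambda)(t-s)}\,\mathsf E(F^{-h}\mid\mathcal F_s)\ge e^{-X_s}\,\mathsf E(F\mid\mathcal F_s).$$

Thus $e^{-X_t}\mathsf E(F\mid\mathcal F_t)$ is a submartingale. Optional sampling at $\tau\wedge N$ gives

$$\mathsf E\,e^{S_{\zeta\wedge N}}\le\mathsf E\,e^{S_\zeta-X_\tau}+\mathsf E\big(e^{S_N-X_N}I(\tau>N)\big).\tag{5.3}$$

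On $\{\tau>N\}$ we have $S_\zeta-X_\tau\ge S_N-X_N-\sup_{u\ge N}(X_u-X_N)$. The supremum is finite and independent of $\mathcal F_N$, and its law does not depend on $N$. The last term of (5.3) is therefore at most a constant times $\mathsf E(e^{S_\zeta-X_\tau}I(\tau>N))$, which tends to zero. Letting $N\to\infty$ proves (5.2).

The claims about (1.3) now follow from Lemma 1. □

REMARK 3 (*The direction of monotonicity matters*). Each of (4.1), (4.2) and (5.2) fails for some horizon of the opposite type, *whatever the value of the constant drift* $\lambda$. Take $f(z)=e^{-z}$.

(a) Let $\theta$ be the first time $X$ reaches $-1$, and let $\zeta$ be the minimum of $\theta$ and the first time $S-X$ reaches $r$. This horizon is increasing in $B$, and

$$\mathsf E\big(e^{X_\zeta-S_\zeta}-e^{-S_\zeta}\big)\le e^{-r}-(1-e^{-1})\,\mathsf E\big(e^{-S_\zeta}I(\zeta=\theta)\big).$$

The last expectation increases to a positive limit as $r\to\infty$. So (4.1) fails for $\tau=0$ and large $r$.

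(b) The horizon $\zeta=\varepsilon+I(B_\varepsilon<0)$ is decreasing in $B$. By scaling on $[0,\varepsilon]$ and independence of the later increments,

$$\varepsilon^{-1/2}\,\mathsf E\big(e^{-S_\zeta}(e^{X_\varepsilon}-1)\big)\longrightarrow\frac{1-\mathsf Ee^{-S_1}}{\sqrt{2\pi}}>0\qquad(\varepsilon\downarrow0).$$

So (4.2) fails for $\tau=\varepsilon$ and small $\varepsilon$.

(c) The horizon $\zeta=\varepsilon+I(B_\varepsilon>0)$ is increasing in $B$, and in the same way

$$\varepsilon^{-1/2}\,\mathsf E\big(e^{S_\zeta}(e^{-X_\varepsilon}-1)\big)\longrightarrow\frac{1-\mathsf Ee^{S_1}}{\sqrt{2\pi}}<0.$$

So (5.2) fails for $\tau=\varepsilon$ and small $\varepsilon$.

## REFERENCES

[1] ALLAART, P. C. (2010). A general "bang-bang" principle for predicting the maximum of a random walk. *J. Appl. Probab.* **47** 1072–1083.

[2] ALLAART, P. C. (2012). Predicting the supremum: Optimality of "stop at once or not at all." *J. Appl. Probab.* **49** 806–820.

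[3] BARBATO, D. (2005). FKG inequality for Brownian motion and stochastic differential equations. *Electron. Commun. Probab.* **10** 7–16.

[4] BLACK, F. (1976). Studies of stock price volatility changes. In *Proceedings of the Business and Economic Statistics Section* 177–181. Amer. Statist. Assoc.

[5] DU TOIT, J. and PESKIR, G. (2009). Selling a stock at the ultimate maximum. *Ann. Appl. Probab.* **19** 983–1014.

[6] ESPINOSA, G.-E. and TOUZI, N. (2012). Detecting the maximum of a scalar diffusion with negative drift. *SIAM J. Control Optim.* **50** 2543–2572.

[7] HESTON, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.* **6** 327–343.

[8] HOBSON, D. (2010). Comparison results for stochastic volatility models via coupling. *Finance Stoch.* **14** 129–152.

[9] KARATZAS, I. and SHREVE, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.

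[10] LIU, Y. and PRIVAULT, N. (2015). Selling at the ultimate maximum in a regime-switching model. arXiv:1508.06770.

[11] MIJATOVIĆ, A., PISTORIUS, M. R. and MATA, D. (2026). Optimal time to sell a stock in the presence of gap, default and volatility risks. arXiv:2612.16306.

[12] OCONE, D. L. (1993). A symmetry characterization of conditionally independent increment martingales. In *Barcelona Seminar on Stochastic Analysis. Progr. Probab.* **32** 147–167. Birkhäuser, Basel.

[13] PARDOUX, E. and PROTTER, P. (1987). A two-sided stochastic integral and its calculus. *Probab. Theory Related Fields* **76** 15–49.

[14] SHIRYAEV, A. N., XU, Z. and ZHOU, X. Y. (2008). Thou shalt buy and hold. *Quant. Finance* **8** 765–776.

[15] TEHRANCHI, M. R. (2009). Symmetric martingales and symmetric smiles. *Stochastic Process. Appl.* **119** 3785–3797.

[16] YAM, S. C. P., YUNG, S. P. and ZHOU, W. (2009). Two rationales behind the "buy-and-hold or sell-at-once" strategy. *J. Appl. Probab.* **46** 651–668.
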